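# Efficient Learning in Average-Reward Games with a Hidden Opponent via Rank Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in an unknown average-reward stochastic game against an arbitrary opponent whose actions are never observed. Existing $\sqrt T$ regret bounds require either observed opponent actions or an episodic structure. We give an algorithm that takes $\mathrm{poly}(S,A,\log T)$ time per step and has regret $H\sqrt{AT}\,(S\log T)^{O(\log S)}$ against the value of the game. Here $S$ and $A$ count the states and the learner's actions, and $H$ bounds the span of the bias function. No mixing, recurrence or sparsity of the transitions is assumed. For every fixed $k$, another setting of the algorithm has regret $\widetilde O(S^{O(k)}H\sqrt{AT})$ and takes time $\exp(\widetilde O(S^{1/k}))$ per step.

We reduce learning to a search for the bias function, in which each failed guess reveals one state that is not the most underestimated. Our main tool turns polynomially many answers that avoid the $k$ most underestimated states into one answer that avoids the $2k$ most underestimated states.

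## 1 Introduction

An agent in a continuing task often shares its environment with others whose decisions it cannot see. A router observes its queues but not the policies of competing flows. A seller observes its inventory but not its rivals' offers. Such a problem is an average-reward stochastic game with a hidden opponent, and the natural benchmark is the reward rate that the agent could guarantee if it knew the game.

Two difficulties meet in this setting. First, the transitions that the learner sees can change at every step, so there is no fixed model to estimate. The algorithms of [21] and [11] avoid this by observing the opponent. Second, the interaction never resets, so an error in the value of a state can travel around a cycle and reinforce itself. The $\sqrt T$ bounds of [1] and [14] allow a hidden opponent, but only in episodic games.

Cutting a continuing game into episodes does not close the gap. With episodes of length $\ell$, the bound of [14] leads to regret of order $HT/\ell+\ell S\sqrt{AT}$ at best, which grows like $T^{3/4}$. We therefore ask:

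> *Can a computationally efficient learner attain the $\sqrt T$ rate in an average-reward game with a hidden opponent, assuming only that the bias has bounded span?*

We show that it can, with a leading factor that is quasi-polynomial in $S$. The factor can be made polynomial at the cost of subexponential running time. We do not obtain a polynomial factor and polynomial running time together.

Section 2 defines the model and a combinatorial search problem. Section 3 reduces learning to that problem and solves it by brute force. Section 4 contains our main contribution, an efficient search procedure.

**Table 1.** Regret in average-reward games. $D$ is a diameter parameter and $A'$ is the number of joint actions.

| Algorithm | Regret $\widetilde O(\cdot)$ | Opponent | Assumption or cost |
|---|---|---|---|
| UCSG [21] | $DS\sqrt{A'T}$ + lower order | observed | ergodicity |
| UCSG [21] | $(DS^2A'T^2)^{1/3}$ | observed | finite diameter |
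| PSRL-ZSG [11] | $HS\sqrt{A'T}$ | observed | Bayesian regret |
| Section 3 | $H\sqrt{S^3AT}$ | hidden | $T^{O(S)}$ time per step |
| **Theorem 5(i)** | $H\sqrt{AT}(S\log T)^{O(\log S)}$ | hidden | $\mathrm{poly}(S,A,\log T)$ time per step |
| **Theorem 5(ii)** | $S^{O(k)}H\sqrt{AT}$ | hidden | $\exp(\widetilde O(S^{1/k}))$ time per step |
| Lower bound [12] | $\Omega(\sqrt{HSAT})$ | none | |

### 1.1 Related Work

Table 1 compares our bounds with earlier ones. Our bounds hold with high probability for every game and do not depend on the number of opponent actions.

**Hidden opponents.** Tian et al. [20] show that a variant of V-learning [3] has regret $\widetilde O(K^{2/3})$ against the value of an episodic game played $K$ times. Liu et al. adapt this rate to the opponent's non-stationarity [15] and then improve the worst case to $\widetilde O(\sqrt K)$ [14]. Appel and Kosoy [1] obtain $\widetilde O(\sqrt K)$ for episodic robust MDPs with an inefficient algorithm, and leave efficiency open. From V-learning we take the idea of running an adversarial bandit algorithm at every state.

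**Searching for fixed points.** Chen, Li and Yannakakis [6] find fixed points of $\ell_\infty$ contractions with polynomially many queries. They query a point at which every answer removes many candidates, and they compute it inefficiently. Our brute-force searcher is a one-sided version of their idea.

**Solving known games.** Quasi-polynomial algorithms are known for parity games, including the size-halving recursion of Parys [19]. One was recently given for turn-based stochastic mean-payoff games [18]. These algorithms read a description of the game, and we do not use them. In our problem an adversary decides which single failure of each guess to disclose. Our amplification step combines multiplicative weights [13] with the principle, familiar from Clarkson's algorithm [7], that a small random sample is likely to meet any large set of violators.

**Span clipping.** We cap each value estimate at its minimum plus $H$, as Fruit et al. [9] and Hong et al. [10] do in average-reward MDPs.

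## 2 Preliminaries

**Notations.** The state space is $\mathcal S=\{1,\dots,S\}$ with $S\ge2$, and the learner has $A$ actions. For a vector $x$, write $\mathrm{sp}(x)=\max_ix_i-\min_ix_i$. The symbol $\wedge$ denotes a minimum, and operations on vectors act coordinatewise. Running times count arithmetic operations, with exponentials and sampling at unit cost.

### 2.1 Average-Reward Games with a Hidden Opponent

The interaction lasts $T\ge2$ steps. At step $t$ the learner sees a state $s_t$. For every action $a$, the environment fixes a distribution $P_t(\cdot\mid a)$ on pairs $(r,s')\in[0,1]\times\mathcal S$. These distributions are hidden and may depend on the entire past. The learner draws $a_t$ with fresh randomness and observes $(r_t,s_{t+1})\sim P_t(\cdot\mid a_t)$. For $v\in\mathbb R^S$, let
$$q_t(a;v)=\mathbb E_{(r,s')\sim P_t(\cdot\mid a)}[r+v(s')].$$

**Assumption 1 (Bellman inequality).** There are $J^*\le1$, $v^*\in\mathbb R^S$ and a stationary randomized policy $\pi^*$ such that, at every step,
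$$\sum_a\pi^*(a\mid s_t)\,q_t(a;v^*)\ge J^*+v^*(s_t).$$
The learner knows a number $H\ge\max\{1,\mathrm{sp}(v^*)\}$.

The regret is $R_T=\sum_{t=1}^T(J^*-r_t)$.

**Remark 1.** Assumption 1 holds in any zero-sum stochastic game whose optimality equation
$$J^*+v^*(s)=\max_{\pi}\min_{o}\sum_a\pi(a)\big(r(s,a,o)+[Pv^*](s,a,o)\big)$$
has a solution of span at most $H$, where $o$ is the opponent's action. In that case $J^*$ is the value of the game. Letting $o$ range over an unknown uncertainty set gives robust MDPs with adversarial transitions.

The assumption also covers state aggregation in non-Markov environments, in the spirit of [8]. Suppose the optimal gain over histories is $\lambda^*$, and the optimal relative action values are within $\Delta/2$ of a function $q(s,a)$ of the aggregate state. Then the inequality holds with $v^*=\max_aq(\cdot,a)$, the greedy policy, and $J^*=\lambda^*-\Delta$.

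### 2.2 A Search Problem

Let $z\in\{0,\dots,N\}^S$ be unknown. It will be a discretization of $v^*$. For a *query* $x\in\mathbb Z^S$, define
$$\operatorname{rank}_z(s;x)=\big|\{i:z_i-x_i>z_s-x_s\}\big|.$$
This counts the states that $x$ underestimates by more than it underestimates $s$. An *answer* to $x$ is a state $s$. It is *valid for $z$* if $\operatorname{rank}_z(s;x)\ge1$.

A *searcher with budget $Q$* is a deterministic procedure that issues queries, receives answers, and has two properties:

- It halts after at most $Q$ answers, whatever they are.
- It does not halt while all answers so far are valid for a common $z\in\{0,\dots,N\}^S$.

Thus a source of valid answers must eventually leave a query unanswered. In the learning problem, an unanswered query is a value estimate that keeps earning the target reward rate.

## 3 Warmup: Learning by Exhaustive Search

This section converts any searcher into a learner and then gives two elementary searchers.

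### 3.1 Algorithm

Algorithm 1 divides time into *runs*, each with a fixed target rate $J$. A run is divided into *epochs*, each with a fixed value estimate $V$. During an epoch, every state runs EXP3-IX [17] and records its shortfall relative to the target. The first state whose shortfall crosses a threshold is passed to the searcher as its answer.

---

**Algorithm 1: Search-guided V-learning**

**Input:** $H,T,\delta$, a resolution $N\ge1$, and a searcher with budget $Q$.

**Parameters:** $\varepsilon=H/N$, $G=H+1$, $\iota=\ln(SAT/\delta)$, $\eta=\varepsilon/(AG)$, $\Gamma=4AG^2\iota/\varepsilon$, $B=2QS\Gamma$.

Play one arbitrary action. Then repeat the following until $T$ steps have elapsed.

1. **Start a run.** Let $\tau$ be the number of elapsed steps and $\rho_\tau$ the total reward so far. Start a fresh searcher and set
$$J=1\wedge\Big(3\varepsilon+\frac{\rho_\tau+2B\log_2\tau}{\tau}\Big).$$
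2. **Start an epoch.** Let $x$ be the searcher's current query. Set $V=\big(\varepsilon(x-\min_ix_i)\big)\wedge H$. Reset all $Z(s)$ and $\widehat L(s,a)$ to zero.
3. **Act.** Draw $a_t$ from $p_t\propto\exp(-\eta\widehat L(s_t,\cdot))$. With $g_t=r_t+V(s_{t+1})$, update
$$\widehat L(s_t,a_t)\mathrel{+}=\frac{1-g_t/G}{p_t(a_t)+\eta},\qquad Z(s_t)\mathrel{+}=J-3\varepsilon+V(s_t)-g_t.$$
4. If the run has lasted $\tau$ steps, go to 1. Otherwise, if $Z(s_t)\le\Gamma$, go to 3.
5. **Answer.** Give $s_t$ to the searcher. Go to 1 if it halts, and to 2 otherwise.

---

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$R_T\le\frac{3HT}{N}+32\,(2\log_2T+3)\,HNQSA\iota.$$

The simplest searcher starts at $x=(N,\dots,N)$ and lowers the answered coordinate by one, halting if that coordinate is already zero. Valid answers preserve $x\ge z$, so this is a searcher with budget $SN+1$. Theorem 1 then gives the rate $T^{2/3}$. For the rate $\sqrt T$, we want a budget that is polylogarithmic in $N$.

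The next lemma produces queries for which every answer is informative. Fix a state $j$, a set $C\subseteq\mathcal S\setminus\{j\}$, and integers $m,M\ge1$. Let
$$X=\{x\in\{0,\dots,M\}^S:x_i=0\text{ for all }i\notin C\}.$$
A *hypothesis* is a vector $h\in X$ with at most $m$ nonzero entries. It *involves* $s$ if $s=j$ or $h_s>0$. It *peaks at $s$ under $x$* if it involves $s$ and $h_s-x_s=\max_i(h_i-x_i)$. Given weights $\omega(h)\ge0$, let $W(s)$ be the total weight of the hypotheses that involve $s$.

**Lemma 2 (Balanced query).** Let $x$ minimize
$$\Phi(x)=\sum_h\omega(h)\max_i(h_i-x_i)+\frac1{m+1}\sum_{s\in C}W(s)\,x_s$$
over $X$. If $s=j$ or $x_s>0$, then the hypotheses that peak at $s$ under $x$ have total weight at least $W(s)/(m+1)$.

We call such a minimizer a *balanced query*.

For the exhaustive searcher, take $j=1$, $C=\mathcal S\setminus\{1\}$, $m=S-1$ and $M=2N+1$. Encode $z$ as the hypothesis with $h_s=z_s-z_1+N+1\ge1$ for $s\ne1$. Give weight one to each surviving code and weight zero to all other hypotheses. Compute a balanced $x$ and query $x+(N+1)e_1$, where $e_1$ is the first unit vector.

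An answer $s$ is invalid for $z$ exactly when the code of $z$ peaks at $s$. Delete those codes, and halt when none remain. Some code peaks at state $1$, which forces $x_s\ge1$ for every $s\ne1$. Lemma 2 therefore shows that every answer deletes at least a $1/S$ fraction of the survivors. The budget is $S^2\ln(2N+1)$, and Theorem 1 gives regret $\widetilde O(H\sqrt{S^3AT})$ with $T^{O(S)}$ time per step.

### 3.2 Analysis

The only probabilistic ingredient is the following standard guarantee. Appendix A proves it, along with Lemma 2.

**Lemma 3.** With probability at least $1-\delta$, the following holds for every epoch, state $s$, action $a$ and count $n$. Summing over the first $n$ visits to $s$ in the epoch,
$$\sum_t\big(q_t(a;V)-g_t\big)\le2\varepsilon n+\Gamma.$$

Shift $v^*$ so that its minimum is zero, and set $z_i=\lfloor v^*(i)/\varepsilon\rfloor\in\{0,\dots,N\}$.

**Lemma 4 (Valid answers).** On the event of Lemma 3, every answer in a run with $J\le J^*$ is valid for $z$. In particular, the searcher does not halt during such a run.

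*Proof.* Consider an epoch with query $x$, shifted so that $\min_ix_i=0$. Let $s$ have rank zero. We show that $s$ is not given as the answer.

Since $z\ge0$ and some coordinate of $x$ is zero, $z_s-x_s=\max_i(z_i-x_i)\ge0$. Hence $x_s\le N$. Put $\tilde x=x\wedge N$, so that $V=\varepsilon\tilde x$ and $\tilde x_s=x_s$. A clipped coordinate has $z_i-\tilde x_i\le0$, so $s$ also maximizes $z-\tilde x$. For every state $i$, this gives
$$V(i)-V(s)\ge\varepsilon(z_i-z_s)\ge v^*(i)-v^*(s)-\varepsilon.$$
By Assumption 1, every visit to $s$ then satisfies
$$\sum_a\pi^*(a\mid s)\,q_t(a;V)\ge J+V(s)-\varepsilon.$$
Averaging Lemma 3 over $a\sim\pi^*(\cdot\mid s)$ shows that $Z(s)\le\Gamma$ throughout the epoch. ∎

We now prove Theorem 1 on the event of Lemma 3.

**Bounding the shortfall of a run.** Within an epoch, every $Z(s)$ is at most $\Gamma$, except that one may exceed it by at most $G$ in the last step. The terms $V(s_t)-V(s_{t+1})$ telescope, so over the epoch
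$$\sum_t(J-3\varepsilon-r_t)\le\sum_sZ(s)+H\le S\Gamma+2G\le2S\Gamma.$$
A run has at most $Q$ epochs. Every run therefore satisfies
$$\sum_t(J-3\varepsilon-r_t)\le B.\tag{1}$$

**Bounding the error of the target.** Define
$$E_\tau=\tau(J^*-3\varepsilon)-\rho_\tau-2B\log_2\tau.$$
A run that starts after $\tau$ steps has target $J=1\wedge(J^*-E_\tau/\tau)$. If it lasts $n\le\tau$ steps, then (1) gives
$$E_{\tau+n}\le E_\tau+n(J^*-J)+B-2B\log_2(1+n/\tau).$$
We show by induction that $E_\tau\le B$ whenever a run starts. Initially $E_1\le1\le B$.

- If $E_\tau<0$, then $J\ge J^*$, so $E_{\tau+n}\le B$.
- If $0\le E_\tau\le B$, then $J=J^*-E_\tau/\tau\le J^*$. By Lemma 4, the run lasts $\tau$ steps unless it reaches the horizon. In the first case $E_{2\tau}\le2E_\tau-B\le B$. In the second case $E_T\le2E_\tau+B\le3B$.

Thus $E_T\le3B$, which means $R_T\le3\varepsilon T+(2\log_2T+3)B$. Since $G\le2H$, we have $B\le32HNQSA\iota$. This proves Theorem 1. ∎

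## 4 Efficient Search via Rank Amplification

We now replace the exhaustive searcher by one whose hypotheses each involve a constant number of states.

**Challenges.** A valid answer $s$ says that some state lies above $s$ in the vector $z-x$, but not which one. A hypothesis about a few coordinates of $z$ cannot be tested against this statement, because the state above $s$ may lie outside those coordinates. Lowering $x_s$ in large steps also fails. Two states can overtake each other indefinitely while every answer remains valid.

Both obstacles disappear when answers have high rank. Suppose that only $2k$ states matter and that $k$ of them lie above the answered state. A random sample of seven of these states then very likely contains one above it. We build answers of high rank recursively.

### 4.1 Algorithm

Fix an integer *amplification factor* $b\ge2$. Let $m$ be the least positive integer with
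$$(1-1/b)^{m-1}\le\frac1{8m}.\tag{2}$$
Then $2\le m=O(b\log b)$, and $m=7$ when $b=2$. Let $L=\lceil\log_bS\rceil$.

The procedure $\mathrm{Amplify}(\ell,y)$ is designed to return a state of rank at least $b^\ell$ at the query $y$. The searcher runs $\mathrm{Amplify}(L,0)$ and halts if that call returns.

---

**Algorithm 2: $\mathrm{Amplify}(\ell,y)$**

If $\ell=0$, issue the query $y$ and return the answer.

Otherwise, set $M=N+\mathrm{sp}(y)$ and $n_0=\lfloor4m^2S\ln(SM)\rfloor+1$. For every state $j$, create a *tester* with $C_j=\mathcal S\setminus\{j\}$, weight $\omega_j(h)=1$ on each of its hypotheses, and counters $c_j(s)=0$ for all $s$. Then repeat:

1. For each $j$, compute a balanced query $x^j$ for $(j,C_j,\omega_j)$. Let $x=\max_jx^j$.
2. Let $s=\mathrm{Amplify}(\ell-1,\,y+x)$.
3. If $x_s=0$, let $j=s$. Otherwise, let $j$ be the first tester with $x^j_s=x_s$.
4. For each hypothesis $h$ of tester $j$ that involves $s$, multiply $\omega_j(h)$ by $\frac12$ if $h$ peaks at $s$ under $x^j$, and by $1+\frac1{2m}$ if it does not.
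5. Increment $c_j(s)$. If it reaches $n_0$ and $s=j$, **return** $j$. If it reaches $n_0$ and $s\ne j$, remove $s$ from $C_j$ and delete the hypotheses of tester $j$ with $h_s>0$.

---

**One tester per state.** Tester $j$ tries to refute the claim that $j$ has rank below $b^\ell$ at $y$. It keeps $x^j_j=0$ and $x^j\ge0$, so a state that is not above $j$ at $y$ is not above $j$ at $y+x^j$ either. If the claim is true, fewer than $b^\ell$ states matter to this tester.

**Sharing one query.** The adversary need not answer in a way that helps any particular tester. We therefore query the coordinatewise maximum of all their requests. Whatever state is answered, some tester attains the maximum there, and the answer is at least as strong at that tester's own query.

**Hypotheses about samples.** A hypothesis guesses the exact heights above $j$ of at most $m$ states. Even a correct hypothesis is sometimes penalized, because its sample can miss every state above the answer. Condition (2) makes this rare enough that correct hypotheses gain log-weight on average. Balanced queries prevent the total weight from growing.

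Our main result is the following.

**Theorem 5.** Suppose Assumption 1 holds. Let
$$Q=\big(5m^2S^3\ln(S^2T)\big)^{L},\qquad\kappa=QSA\iota\log_2T,\qquad N=\big\lceil\sqrt{T/\kappa}\,\big\rceil.$$
Run Algorithm 1 with the searcher above. With probability at least $1-\delta$,
$$R_T=O\big(H\sqrt{\kappa T}\big).$$
In particular:

- **(i)** For $b=2$, the regret is at most $H\sqrt{AT\iota}\,(S\log_2T)^{O(\log S)}$, and each step takes $\mathrm{poly}(S,A,\log T)$ time.
- **(ii)** For $b=\lceil S^{1/k}\rceil$ with an integer $k\ge1$, the regret is at most $H\sqrt{AT\iota}\,(S\log_2T)^{O(k)}$, and each step takes $A\,(ST)^{O(S^{1/k}\log S)}$ time.

### 4.2 Computational Complexity

Algorithm 1 uses $O(SA)$ operations per step, apart from the searcher. After each answer, at most $L$ recursive calls are updated and at most $L$ are created. Each of these needs at most $S$ balanced queries. Lemma 7 below shows that $M\le SN$ in every call with $\ell\ge1$. The time bounds in Theorem 5 therefore follow from the next lemma, which is proved in Appendix B.

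**Lemma 6.** Each balanced query in Algorithm 2 can be computed in time $(SM)^{O(m)}$. For fixed $m$, it can be computed in time $\mathrm{poly}(S,\log M)$, with the weights represented implicitly.

The degree of this polynomial is large, and we have not tried to reduce it.

**Remark 2.** A searcher whose budget and running time were both $\mathrm{poly}(S,\log N)$ would settle a long-standing problem. Consider a system of inequalities $z_s\le\max(z_i,z_j)+c$ with integer offsets $c$. If it is satisfiable, it has an integer solution whose span is at most the sum of the absolute offsets [5]. When a query violates one of the inequalities, the state $s$ on its left side is a valid answer for every solution. Such a searcher would therefore decide satisfiability in polynomial time, and this problem is polynomially equivalent to solving mean-payoff games [2]. This is an obstacle to improving our searcher. It is not a lower bound on regret.

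### 4.3 Analysis

We verify the two properties of a searcher, starting with the budget.

**Lemma 7.** For any answers, $\mathrm{Amplify}(L,0)$ returns after at most $\big(5m^2S^3\ln(S^2N)\big)^L$ queries. Every call with $\ell\ge1$ has $M\le SN$.

*Proof.* Since $x\in\{0,\dots,M\}^S$, we have $N+\mathrm{sp}(y+x)\le2M$. So $M$ starts at $N$ and at most doubles at each level. At levels $\ell\ge1$, it is at most $2^{L-1}N\le SN$.

The pair $(j,s)$ chosen in Step 3 has either $s=j$ or $x^j_s>0$, and the latter implies $s\in C_j$. Hence no counter is incremented after it reaches $n_0$. Each call therefore makes at most $S^2n_0\le5m^2S^3\ln(S^2N)$ calls to the level below. ∎

The second property rests on the following lemma.

**Lemma 8 (Rank amplification).** Suppose every answer is valid for $z\in\{0,\dots,N\}^S$. If $\mathrm{Amplify}(\ell,y)$ returns $j$, then $\operatorname{rank}_z(j;y)\ge b^\ell$.

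*Proof.* We use induction on $\ell$. The case $\ell=0$ is the definition of validity.

Let $\ell\ge1$ and $k=b^{\ell-1}$, and fix one execution of the call. Fix a state $j$ with $\operatorname{rank}_z(j;y)<bk$, and define
$$w_i=(z_i-y_i)-(z_j-y_j),\qquad U=\{i:w_i>0\}.$$
Then $|U|<bk$, $w_j=0$, and $w_i\le M$ for all $i$. We show that no counter $c_j(s)$ with $s\in U\cup\{j\}$ reaches $n_0$. In particular, the call does not return $j$.

Suppose otherwise, and consider the execution up to the first moment that such a counter reaches $n_0$. Until then, $U\subseteq C_j$. By a *round* we mean an iteration in which Step 3 chooses tester $j$.

**Answers keep their rank.** In a round with answer $s$, the induction hypothesis gives $\operatorname{rank}_z(s;y+x)\ge k$. In both cases of Step 3, we have $x^j\le x$ and $x^j_s=x_s$. Hence the set
$$F=\{i:w_i-x^j_i>w_s-x^j_s\}$$
has at least $k$ elements. Note that $s\notin F$.

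**The total weight does not grow.** In every round, $s=j$ or $x^j_s>0$. Let $p$ be the weight of the hypotheses that peak at $s$. Lemma 2 gives $p\ge W(s)/(m+1)$, so Step 4 changes the total weight by
$$-\frac p2+\frac{W(s)-p}{2m}=\frac{W(s)-(m+1)p}{2m}\le0.$$
Deletions only reduce the total. Initially there are at most $(1+(S-1)M)^m\le(SM)^m$ hypotheses. Every surviving hypothesis therefore satisfies
$$\ln\omega_j(h)\le m\ln(SM).\tag{3}$$

**A random correct hypothesis rarely peaks.** Draw $m$ elements of $U$ independently and uniformly, and let $I$ be the set of elements drawn. If $U$ is empty, let $I$ be empty. Define $h^I_i=w_i$ for $i\in I$ and $h^I_i=0$ otherwise. This randomness appears only in the analysis, and the execution stays fixed. Every $h^I$ is a hypothesis of tester $j$ and has not been deleted.

Consider a round with $s\in U\cup\{j\}$, and suppose $h^I$ peaks at $s$. Then $h^I_s=w_s$, so every $i\in F$ satisfies
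$$w_i-x^j_i>h^I_s-x^j_s\ge h^I_i-x^j_i.$$
Thus $w_i>h^I_i\ge0$, which means $i\in U\setminus I$. So $h^I$ can peak at $s$ only if $F\subseteq U$ and $I$ misses $F$.

Assume $F\subseteq U$. Then $|F|/|U|>1/b$. There are two cases.

- If $s=j$, then every $h^I$ involves $s$, and $I$ misses $F$ with probability at most $(1-1/b)^m$.
- If $s\in U$, condition on $s\in I$ and on the position of the first draw equal to $s$. The other $m-1$ draws are independent, and each is uniform on $U$ or on $U\setminus\{s\}$. Each lands in $F$ with probability at least $1/b$.

By (2), in all cases
$$\Pr\big(h^I\text{ peaks at }s\;\big|\;h^I\text{ involves }s\big)\le\frac1{8m}.$$

**Correct hypotheses gain weight.** Given that $h^I$ involves $s$, the expected change of $\ln\omega_j(h^I)$ in this round is at least
$$\ln\Big(1+\frac1{2m}\Big)-\frac1{8m}\ln\Big(2+\frac1m\Big)\ge\frac2{5m}-\frac1{8m}\ge\frac1{4m}.$$
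Here we used $m\ge2$ and $\ln(1+u)\ge u/(1+u)$. The probability that $h^I$ involves $s$ is at least $1/S$, and its weight is unchanged when it does not involve $s$.

So every round with $s\in U\cup\{j\}$ raises $\mathbb E\ln\omega_j(h^I)$ by at least $1/(4mS)$. The other rounds leave it unchanged, because no $h^I$ involves their answer. There have been at least $n_0$ rounds of the first kind. By (3),
$$\frac{n_0}{4mS}\le\mathbb E\ln\omega_j(h^I)\le m\ln(SM).$$
This contradicts the definition of $n_0$. ∎

*Proof of Theorem 5.* No state has rank $b^L\ge S$. By Lemma 8, $\mathrm{Amplify}(L,0)$ cannot return while all answers are valid for a common $z$. Together with Lemma 7 and $N\le T$, this shows that it is a searcher with budget $Q$.

If $T<\kappa$, then $R_T\le T\le\sqrt{\kappa T}$. Otherwise $\sqrt{T/\kappa}\le N\le2\sqrt{T/\kappa}$, and Theorem 1 gives
$$R_T=O(HT/N+HN\kappa)=O\big(H\sqrt{\kappa T}\big).$$
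For (i), we have $m=7$ and $L=\lceil\log_2S\rceil$. For (ii), we have $m=O(S^{1/k}\log S)$ and $L\le k$. The running times were derived in Section 4.2. ∎

## 5 Conclusion

We showed that a learner with polynomial computation per step can attain the $\sqrt T$ rate in any average-reward game of bounded span, without observing its opponent. The proof reduces learning to a search problem with weak answers. It then strengthens those answers over $\log S$ levels, each of which reasons about only a constant number of states at a time.

The polynomial overhead at each level makes the dependence of the regret on $S$ quasi-polynomial. Whether polynomial time and a polynomial dependence on $S$ can be achieved together remains open. Remark 2 suggests looking for searchers that spend time polynomial in $N$, which the learning problem can afford.

## References

[1] A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

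[2] A. Atserias and E. Maneva. Mean-payoff games and propositional proofs. ICALP, 2010.

[3] Y. Bai, C. Jin and T. Yu. Near-optimal reinforcement learning with self-play. NeurIPS, 2020.

[4] A. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. *Mathematics of Operations Research*, 1994.

[5] M. Bezem, R. Nieuwenhuis and E. Rodríguez-Carbonell. The max-atom problem and its relevance. LPAR, 2008.

[6] X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. STOC, 2024.

[7] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[8] S. Dong, B. Van Roy and Z. Zhou. Simple agent, complex environment: Efficient reinforcement learning with agent states. *JMLR*, 2022.

[9] R. Fruit, M. Pirotta, A. Lazaric and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML, 2018.

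[10] K. Hong, W. Chae, Y. Zhang, D. Lee and A. Tewari. Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. arXiv, 2024.

[11] M. Jafarnia-Jahromi, R. Jain and A. Nayyar. A Bayesian learning algorithm for unknown zero-sum stochastic games with an arbitrary opponent. arXiv:2109.03396, 2021.

[12] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

[13] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[14] J. Liu, H. Luo, L. J. Ratliff and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

[15] J. Liu, H. Luo, Z. Zhang and L. J. Ratliff. Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205, 2026.

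[16] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[17] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.

[18] OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, 2026.

[19] P. Parys. Parity games: Zielonka's algorithm in quasi-polynomial time. MFCS, 2019.

[20] Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. ICML, 2021.

[21] C.-Y. Wei, Y.-T. Hong and C.-J. Lu. Online reinforcement learning in stochastic games. NeurIPS, 2017.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 2

Write $f_h(x)=\max_i(h_i-x_i)$. Since $h_j=x_j=0$, we have $f_h(x)\ge0$. Let $p(s)$ be the weight of the hypotheses that peak at $s$ under the minimizer $x$.

Suppose $x_s>0$, and lower $x_s$ by one. By integrality, $f_h$ rises by one if $s$ attains the maximum and is unchanged otherwise. If $s$ attains the maximum, then $h_s\ge x_s>0$, so $h$ peaks at $s$. Minimality of $x$ gives $p(s)-W(s)/(m+1)\ge0$.

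For $s=j$, raise by one every coordinate in $C$ that is below $M$. If $h$ peaks at $j$, then $f_h$ stays at zero. Otherwise $f_h(x)\ge1$. Every coordinate with $h_i-x_i>0$ lies in $C$ and has $x_i<M$, so $f_h$ falls by exactly one. Each hypothesis involves at most $m$ states of $C$, and $W(j)$ is the total weight. Hence $\sum_{s\in C}W(s)\le mW(j)$, and minimality gives
$$0\le-\big(W(j)-p(j)\big)+\frac m{m+1}W(j).$$
This rearranges to $p(j)\ge W(j)/(m+1)$. ∎

### A.2 Proof of Lemma 3

We follow the implicit-exploration argument of [17]. Fix an epoch index and a state. At each visit, define
$$\ell_t=1-\frac{g_t}G,\qquad\mu_t(a)=1-\frac{q_t(a;V)}G,\qquad\hat\ell_t(a)=\frac{\ell_t\mathbb 1\{a_t=a\}}{p_t(a)+\eta}.$$
Both $\ell_t$ and $\mu_t(a)$ lie in $[0,1]$.

Let $u=\eta\ell_t\mathbb 1\{a_t=a\}/p_t(a)$. Then $\eta\hat\ell_t(a)\le u/(1+u)\le\ln(1+u)$. Conditionally on the past and on $P_t$,
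$$\mathbb E\,e^{\eta\hat\ell_t(a)}\le1+\eta\mu_t(a)\le e^{\eta\mu_t(a)}.$$
Whether step $t$ is such a visit is determined before $a_t$ is drawn. Therefore $\exp\big(\eta\sum_t(\hat\ell_t(a)-\mu_t(a))\big)$ is a nonnegative supermartingale.

Apply Ville's inequality and a union bound over at most $T$ epochs, $S$ states and $A$ actions. With probability at least $1-\delta$, every prefix of visits satisfies
$$\sum_t\hat\ell_t(a)\le\sum_t\mu_t(a)+\iota/\eta.\tag{4}$$

The exponential-weights inequality for nonnegative losses states that
$$\sum_t\langle p_t,\hat\ell_t\rangle\le\sum_t\hat\ell_t(a)+\frac{\ln A}\eta+\frac\eta2\sum_{t,a'}p_t(a')\hat\ell_t(a')^2.$$
We also have $p_t(a')\hat\ell_t(a')\le1$ and $\ell_t=\langle p_t,\hat\ell_t\rangle+\eta\sum_{a'}\hat\ell_t(a')$. Combining these facts with (4) and $\ln A\le\iota$, over $n$ visits,
$$\sum_t\big(\ell_t-\mu_t(a)\big)\le\frac{2\iota}\eta+\frac{3\eta A}2\Big(n+\frac\iota\eta\Big).$$
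Multiply by $G$ and substitute $\eta=\varepsilon/(AG)$. Since $\varepsilon\le G$, we obtain
$$\sum_t\big(q_t(a;V)-g_t\big)\le\frac{2AG^2\iota}\varepsilon+\frac32\varepsilon n+\frac32AG\iota\le2\varepsilon n+\Gamma.\qquad\blacksquare$$

## Appendix B: Computational Complexity

We prove Lemma 6 using two published results.

**Fact A** ([16], Chapter 7 and Section 10.3). A function $f$ on an integer box is $L^\natural$-convex if, for all $x,x'$ in the box,
$$f(x)+f(x')\ge f\Big(\Big\lceil\frac{x+x'}2\Big\rceil\Big)+f\Big(\Big\lfloor\frac{x+x'}2\Big\rfloor\Big).$$
Such a function on $\{0,\dots,M\}^d$ can be minimized with $\mathrm{poly}(d,\log M)$ evaluations and arithmetic operations.

**Fact B** ([4]). In any fixed dimension, the integer points of a rational polytope can be counted in time polynomial in its encoding length.

**Minimizing $\Phi$.** Let $\sigma=f_h(x)+f_h(x')$, with $f_h$ as in Appendix A.1. For every $i$,
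$$h_i-\Big\lceil\frac{x_i+x_i'}2\Big\rceil\le\Big\lfloor\frac\sigma2\Big\rfloor,\qquad h_i-\Big\lfloor\frac{x_i+x'_i}2\Big\rfloor\le\Big\lceil\frac\sigma2\Big\rceil.$$
Maximizing each inequality over $i$ and adding shows that $f_h$ is $L^\natural$-convex. Linear functions satisfy the defining inequality with equality, and nonnegative combinations preserve it. So $\Phi$ is $L^\natural$-convex, and by Fact A it suffices to evaluate $\Phi$.

**Evaluating $\Phi$ by enumeration.** A tester has at most $(SM)^m$ hypotheses and takes part in at most $n=Sn_0$ rounds. Its weights are rational numbers with $O(n\log m)$ bits and a common denominator. Direct summation therefore takes time $(SM)^{O(m)}$.

**Evaluating $\Phi$ for fixed $m$.** Store only the set $C_j$ and the tester's past pairs $(x^j,s)$. Enumerate the at most $S^m$ supports $I\subseteq C_j$ with $|I|\le m$.

For a hypothesis $h$ with support $I$, every coordinate $i\notin I\cup\{j\}$ has $h_i-x_i\le0=h_j-x_j$. So the states at which $h$ peaks under $x$ are determined by comparing $h_i-h_{i'}$ with $x_i-x_{i'}$ for $i,i'\in I\cup\{j\}$.

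For each such pair, the past queries and the evaluation point cut the possible values of $h_i-h_{i'}$ into $O(n)$ integer intervals on which all these comparisons are constant. Choosing one interval for every pair partitions $\{1,\dots,M\}^I$ into the integer points of $n^{O(m^2)}$ polytopes, some possibly empty. On each polytope, $\omega_j(h)$ is constant and $f_h(x)=h_i-x_i$ for one fixed $i$. Both the constant and the index can be read from the chosen intervals.

By Fact B, we can count the integer points $h$ in each polytope, which gives the weights $W(s)$. We can also count the integer pairs $(h,u)$ with $1\le u\le h_i-x_i$, which gives the sum of $f_h(x)$ over the polytope. These counts determine $\Phi(x)$. Since $m$ is fixed and $n=O(S^2\log(SM))$, the total time is $\mathrm{poly}(S,\log M)$. ∎
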